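# Convergence of inductive-deductive systems: a short proof by union bounds

Claude

*Autonomous unpublished manuscript*

**Résumé:** Baskiotis, Sebag and Teytaud studied a learner that returns the shortest axiom set proving a random sample of statements within a bound on proof length. Their main theorem says that this learner converges to the target axioms and makes few errors on new statements. Their proof estimates the mean and variance of the length of an auxiliary random axiom set.

This note proves the theorem with Markov's inequality, two union bounds and the Borel–Cantelli lemma. No auxiliary set is needed. Under the same hypotheses, the failure probability improves from $O(n^{-2})$ to $O(n^{-5})$. Short, separate proofs of the four preliminary theorems of their paper are also given.

**Key words:** Induction of axioms, Proof length, Occam's razor

## 1 Introduction

In the framework of Baskiotis, Sebag & Teytaud (2007), hereafter BST, a learner receives random statements and proposes axioms from which they follow. Incompleteness guarantees that some statements stay undecided, but these may have small probability. The main result of BST, their Theorem 5, shows that this probability tends to zero even when the learner inspects only proofs of bounded length.

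**Formalisation.** Fix a consistent, recursively axiomatized, essentially undecidable first-order theory $\mathfrak Z$. Provability and consistency are always understood over $\mathfrak Z$. Write $A\vdash_k e$ when the statement $e$ has a proof of length at most $k$ from $A$.

A *code* is a word over a fixed finite alphabet that lists axioms or axiom schemas. Its length is $DL(A)$. Codes are ordered by length, with ties broken lexicographically as in BST. This order is written $\preceq$, and each code has finitely many predecessors.

The examples $e_1,e_2,\dots$ are independent statements with common law $M$.

**Goals of the study.** The aim is to prove Theorem 5 of BST for the same learner and under the same hypotheses. When some examples have overlong proofs from the target axioms, BST add those examples to the target as new axioms. Steps 0–5 of their eight-step proof control the length of this enlarged set, using two covariance estimates and two applications of Cantelli's inequality.

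The observation made here is that the enlargement can be dropped. Except with probability $O(n^{-5})$, the target itself passes the learner's test. Only its finitely many predecessors can then compete with it.

**Related work.** The closest work is BST itself, and I know of no other proof of their theorem. Comparisons refer to the 2007 version; I have not seen the text of the 2010 revision.

The ingredients are classical. Eliminating the predecessors of a target is Gold's (1967) identification by enumeration, and the union bound over short hypotheses is the Occam argument of Blumer *et al.* (1987). BST use both ideas in their Steps 6 and 7. Here those two steps become two instances of one inequality. Soloveichik (2008) applies the Occam argument to a different computable learner, which chooses its own sample size. Kalavasis *et al.* (2024) obtain exponential identification rates for countable classes from positive and negative examples.

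**Overview of the paper.** Theorems are numbered as in BST. Section 2 treats shattering, Section 3 treats learners with a provability oracle, and Section 4 states the main theorem. Appendix A lists the standard facts used, and Appendix B contains the proofs. The main proof, in Appendix B.4, uses nothing from Sections 2 and 3 and can be read directly after Section 4.

## 2 Formal background

Let $T'$ be the class of consistent theories extending $\mathfrak Z$, each identified with its set of theorems. Let $T\subseteq T'$ consist of the theories generated by a code.

**Theorem 1:** *The VC-dimension of $T$ is infinite.*

**Theorem 2:** *Some infinite set of statements is shattered by $T'$.*

Both follow from one sequence of pairwise incompatible statements (Appendix B.1), in place of the binary tree built and rewritten in BST. The tree has the further property that every pattern of assertions and negations is consistent, which these two theorems do not require.

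## 3 The finite description length case, with an oracle

Let $T_s$ be the finite class of theories in $T$ with a code shorter than $s$. Let $V(t)$ be the least VC-dimension of a class $T_s$ containing $t$. In this section $L_n$ is the $M$-mass of the statements left undecided by the theory learned from $e_1,\dots,e_n$.

**Theorem 3:** *Suppose $M(t^*)=1$ with $t^*\in T$, and put $V=V(t^*)$. Let $t_n$ be generated by a shortest consistent code proving $e_1,\dots,e_n$. Then (Appendix B.2):*

1. *For $n>V$ and $\epsilon>0$, $\;P(L_n>\epsilon)\le(2\exp(1)n/V)^V\,2^{-n\epsilon}$.*
2. *Almost surely, $L_n=0$ for all large $n$.*
3. *No infinite set is shattered by $T$.*
4. *$V(t_n)\le V$.*

Point 1 implies the bound of BST, which has an extra factor $2$ and the exponent $-n\epsilon/2$. No such rate holds for a learner that only retains examples, as their deduction and pruned-deduction learners do.

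**Theorem 4:** *Let $1/2\ge a_1\ge a_2\ge\cdots$ tend to $0$. There is a law $M$, concentrated on a theory in $T$, under which every learner whose axioms are among $e_1,\dots,e_n$ has $L_n\ge a_n$ for all $n$ (Appendix B.3).*

## 4 Learning with proofs of bounded length

### 4.1 The learner

Fix positive integers $\delta_1,\delta_2,\dots$. A code $A$ *passes at time $n$* if
$$A\vdash_{\delta_n}e_i\ \text{ for all } i\le n,\qquad\text{and}\qquad A\nvdash_{\delta_n}\bot .$$
The learner outputs the first code $A_n$ that passes. Its loss is
$$L_n=M\{e:\ A_n\nvdash_{\delta_n}e\ \text{ or }\ A_n\vdash_{\delta_n}\neg e\}.$$
If no code passes, we count this as a failure: $A_n$ is undefined, $DL(A_n)=\infty$ and $L_n=1$.

As in BST, the target is finitely describable: some consistent code proves every statement of positive mass. Let $A^*$ be the first such code. Let $X=X(e)$ be the length of a shortest proof of $e\sim M$ from $A^*$.

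### 4.2 Convergence

Assume $\delta_n\to\infty$. Let $H$ be the finite set of consistent codes $A\preceq A^*$. Each of the finitely many inconsistent predecessors of $A^*$ has a proof of $\bot$. Hence there is a deterministic $N$ such that none of them passes at any time $n\ge N$.

**Theorem 5 (main theorem):** *Suppose that $X$ has finite mean and variance and that $\delta_n=\Omega(n^3)$. Put*
$$q_n=n\,\mathbb E[X^2]/\delta_n^2=O(n^{-5}).$$
*Then (Appendix B.4):*

1. *For every $n$, $\;P\big(DL(A_n)>DL(A^*)\big)\le q_n$.*
2. *Almost surely, $A_n=A^*$ for all large $n$. In particular, $A_n$ is eventually consistent.*
3. *For $n\ge N$ and $\epsilon'>0$, $\;P(L_n>\epsilon')\le q_n+|H|\exp(-n\epsilon')$.*

To recover the formulation of BST, set $p_{n,\epsilon}=q_n$ for $n\ge N$ and $p_{n,\epsilon}=1$ for $n<N$. This is $O(n^{-5})$, uniformly in $\epsilon$. Let $S$ count the codes of length at most $DL(A^*)+\epsilon$, so that $|H|\le S$. Points 1 and 3 give, for all $n$ and all $\epsilon,\epsilon'>0$,
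$$P\big(DL(A_n)\ge DL(A^*)+\epsilon\big)\le p_{n,\epsilon},\qquad P(L_n\le\epsilon')\ge1-p_{n,\epsilon}-2S\,2^{-n\epsilon'/2}.$$
Together with point 2, this is their full statement. The constant in $O(n^{-5})$ depends on $M$ only through $\mathbb E[X^2]$ and $DL(A^*)$.

The argument also determines which nondecreasing proof bounds lead to convergence.

**Corollary 1:** *Let $\delta_n$ be nondecreasing and unbounded, and assume nothing about the moments of $X$. Then point 2 holds if and only if $\sum_nP(X>\delta_n)<\infty$ (Appendix B.5).*

For example, with $\delta_n=n$ it holds exactly when $\mathbb E X<\infty$.

## 5 Discussion

The proof of Theorem 5 separates two causes of failure: the target may be rejected, or a poor code that comes no later may be accepted. Each costs one union bound.

It also avoids two assumptions that appear in the original proof but not in the original statement. Step 2 of BST uses the variance of $DL(e)^2$, hence a fourth moment. Their Step 7 excludes contradictions of length $2\delta_n$, although the learner checks only length $\delta_n$. Here $\mathbb E[X^2]$ is the only moment used, and the threshold $N$ deals with inconsistent codes for the learner as defined.

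## A Definitions and standard facts

### A.1 Logic

A complete, recursively axiomatized theory is decidable. Essential undecidability therefore implies that every consistent extension of $\mathfrak Z$ by one statement leaves some statement undecided. This is used only for Theorems 1, 2 and 4.

### A.2 Probability and statistical learning

*Markov's inequality:* if $Y\ge0$ and $a>0$, then $P(Y>a)\le\mathbb EY/a$.

*Borel–Cantelli lemmas:* if $\sum_nP(E_n)<\infty$, then almost surely only finitely many $E_n$ occur. If the $E_n$ are independent and the sum diverges, then almost surely infinitely many occur.

A class of sets *shatters* $Y$ if its intersections with $Y$ give all subsets of $Y$. Its *VC-dimension* is the supremum of the sizes of the finite sets it shatters.

*Sauer's lemma* (Sauer 1972; in this form, Blumer *et al.* 1989): if $m\ge V$, a class of VC-dimension $V$ has at most $(\exp(1)m/V)^V$ distinct intersections with any set of at most $m$ points. The bound is read as $1$ when $V=0$. It is used only for Theorem 3.

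## B Proof details

### B.1 Proof of Theorems 1 and 2

We use the usual construction of an antichain in an atomless Boolean algebra. Start from a tautology $c_0$. Given a consistent $c_k$, choose a statement $u_k$ that it leaves undecided, and put
$$b_k=c_k\wedge u_k,\qquad c_{k+1}=c_k\wedge\neg u_k .$$
Each $b_k$ is consistent, and $b_j\vdash\neg b_k$ whenever $j\ne k$.

Let $h_k=\neg b_k$ for $k\ge1$. For $I\subseteq\{1,2,\dots\}$, let $t_I$ be generated by $\{h_i:i\in I\}$. It is consistent, because $b_0$ proves its axioms. If $j\notin I$, the consistent statement $b_j$ proves these axioms and refutes $h_j$. Hence
$$h_j\in t_I\iff j\in I .$$
So $T'$ shatters $\{h_1,h_2,\dots\}$. Since $t_I\in T$ for finite $I$, the class $T$ shatters each of its finite subsets. □

### B.2 Proof of Theorem 3

Choose $s$ such that $T_s$ contains $t^*$ and has VC-dimension $V$. By minimality $t_n\in T_s$, which gives point 4. Each of the finitely many $t\in T_s$ with $M(t)<1$ almost surely misses some example and is never chosen afterwards, which gives point 2. Point 3 holds because $T$ is countable and an infinite set has uncountably many subsets.

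For point 1 we use the double-sample method of Vapnik & Chervonenkis (1971) and Blumer *et al.* (1989), in exponential-moment form. Draw an independent second sample $e'_1,\dots,e'_n$. The *pattern* of $t\in T_s$ is the set of positions, among the $2n$, whose statements lie outside $t$. By Sauer's lemma there are at most $\Pi=(2\exp(1)n/V)^V$ patterns. Let $W$ be the sum of $2^{|Q|}$ over the distinct patterns $Q$ contained in the second sample.

Swap each pair $(e_i,e'_i)$ independently with probability $1/2$. This preserves the joint law, and it moves a given pattern $Q$ into the second sample with probability at most $2^{-|Q|}$. Hence $\mathbb EW\le\Pi$.

The pattern $Q$ of $t_n$ lies in the second sample, so $2^{|Q|}\le W$. Given the first sample, $2^{|Q|}$ has expectation $(1+M\{e\notin t_n\})^n\ge(1+L_n)^n$. Markov's inequality gives $P(L_n>\epsilon)\le\Pi(1+\epsilon)^{-n}$. Finally $1+\epsilon\ge2^\epsilon$ for $0<\epsilon\le1$, and the case $\epsilon>1$ is trivial. □

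### B.3 Proof of Theorem 4

With the notation of B.1, let $U_m$ be uniform on $\{h_1,\dots,h_m\}$, and set
$$M=(1-2a_1)\,U_1+\sum_{j\ge1}2(a_j-a_{j+1})\,U_{2j}.$$
This is a probability law concentrated on the theory generated by $b_0$. By B.1, the examples prove no unseen $h_k$. They refute none either, since $b_0$ is consistent and proves every $h_k$. At time $n$, the unseen statements have $U_{2j}$-mass at least $1/2$ for each $j\ge n$. Therefore $L_n\ge\sum_{j\ge n}(a_j-a_{j+1})=a_n$. □

### B.4 Proof of Theorem 5

**Step 1: the target passes.** Since $A^*$ is consistent, it fails at time $n$ only if $X(e_i)>\delta_n$ for some $i\le n$. By a union bound and Markov's inequality,
$$P(A^*\text{ fails at time }n)\le n\,P(X^2>\delta_n^2)\le q_n .$$
When $A^*$ passes, $A_n\preceq A^*$. This proves point 1.

**Step 2: poor codes fail.** Fix $n\ge N$ and $\eta>0$, and write $\ell_n(A)=M\{e:A\nvdash_{\delta_n}e\}$. A fixed code with $\ell_n(A)\ge\eta$ passes with probability at most $(1-\ell_n(A))^n\le\exp(-n\eta)$. When $A^*$ passes, $A_n\in H$ by the choice of $N$. Step 1 and a union bound over $H$ therefore give
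$$P\big(A_n\in H\ \text{ and }\ \ell_n(A_n)<\eta\big)\ \ge\ 1-q_n-|H|\exp(-n\eta).\tag{$*$}$$

**Step 3: two choices of $\eta$.** A consistent code does not prove a statement that it refutes, so $L_n=\ell_n(A_n)$ whenever $A_n\in H$. Thus $(*)$ with $\eta=\epsilon'$ proves point 3.

By the definition of $A^*$, each $A\in H\setminus\{A^*\}$ has no proof of some statement $e_A$ with $M(e_A)>0$. Choose $\eta>0$ below these finitely many masses. Then $\ell_n(A)\ge\eta$ for every such $A$ and every $n$, so $(*)$ gives
$$P(A_n\ne A^*)\le q_n+|H|\exp(-n\eta)\qquad(n\ge N).$$
The right side is summable, and Borel–Cantelli proves point 2. □

### B.5 Proof of Corollary 1

Almost surely, each of the finitely many statements $e_A$ of B.4 is eventually drawn. Once they have all appeared and $n\ge N$, no predecessor of $A^*$ passes. From then on, $A_n=A^*$ exactly when $\max_{i\le n}X(e_i)\le\delta_n$.

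The rest is the classical criterion for sample maxima. Since $\delta_n$ is nondecreasing and unbounded, this inequality holds for all large $n$ if and only if $X(e_n)\le\delta_n$ for all large $n$. The events $\{X(e_n)>\delta_n\}$ are independent, so the two Borel–Cantelli lemmas give the claim. □

## Références

BASKIOTIS N., SEBAG M. & TEYTAUD O. (2007). Inductive-deductive systems: a mathematical logic and statistical learning perspective. In *CAP*, Grenoble. HAL inria-00173259v1.

BLUMER A., EHRENFEUCHT A., HAUSSLER D. & WARMUTH M. (1987). Occam's razor. *Information Processing Letters*, **24**, 377–380.

BLUMER A., EHRENFEUCHT A., HAUSSLER D. & WARMUTH M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**, 929–965.

GOLD E. M. (1967). Language identification in the limit. *Information and Control*, **10**, 447–474.

KALAVASIS A., MEHROTRA A. & VELEGKAS G. (2024). On the limits of language generation: trade-offs between hallucination and mode collapse. arXiv:2411.09642.

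SAUER N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**, 145–147.

SOLOVEICHIK D. (2008). Statistical learning of arbitrary computable classifiers. arXiv:0806.3537.

VAPNIK V. & CHERVONENKIS A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**, 264–280.
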